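# Q-LEARNING WITH STEP SIZE 1/n IN INFINITE STATE SPACES: A SHARP LOGARITHMIC MOMENT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-learning with step size $1/(n+1)$ was recently shown to converge on countable state spaces if jumps are bounded, rewards grow polynomially, and the exploration is stable, i.e. satisfies the Robbins–Monro condition. We determine how far the first two hypotheses can be relaxed on the scale of logarithmic moments. Suppose that rewards and initial values are $O(W)$ for a weight $W\ge1$ whose one-step growth factor $\xi$ satisfies, uniformly over states and actions, $\gamma\,\mathbb E\xi\le\beta$ and $\mathbb E[\xi\log^s(e+\xi)]\le K$. Here $\gamma<\beta<1$, and $\gamma$ is the discount factor. With $m\ge2$ actions, almost sure convergence holds for all such problems and all stable explorations if and only if
$$s>\max\Big\{0,\;1-\frac{\log(1/\beta)}{\log m}\Big\}.$$
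Boundedness of the iterates in the weighted norm is guaranteed if and only if $s>1$. Our counterexamples use history-dependent exploration. Under a fixed positive recurrent policy that tries every action, the bound on $\gamma\,\mathbb E\xi$ alone suffices.

## 1 INTRODUCTION

In a finite discounted Markov decision process (MDP), Q-learning converges under the Robbins–Monro conditions [16, 9, 14]. In a countable MDP, the exploration may drive the state to infinity and prevent learning [4]. The recent paper [1] shows that this is the only obstacle when jumps are bounded and rewards grow polynomially. Its Theorem 3.1 proves convergence, with step size $1/(n+1)$, under every *stable* exploration, meaning one that gives each state–action pair an infinite total step size.

Dynamic programming needs much less. It is enough that rewards be dominated by a weight $W$ whose *expected* growth is beaten by the discount [17, 12]. This allows Poisson arrivals, branching populations and exponential rewards, all of which [1] excludes. The proof in [1] uses the stronger fact that the discount beats the growth of $W$ along every single transition. We ask whether stable exploration suffices under the condition of dynamic programming, and if not, what must be added.

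The answer involves the one-step growth factor $\xi$ of $W$, the contraction modulus $\beta$ and the number of actions $m\ge2$. Set
$$\theta=\frac{\log(1/\beta)}{\log m},\qquad s^*=\max\{0,1-\theta\}\in[0,1).$$
We make two contributions.

*(i)* A uniform $L\log^sL$ bound on $\xi$ with $s>s^*$ gives convergence under every stable exploration (Theorem 3.1). This contains Theorem 3.1 of [1]. If the exploration is a positive recurrent policy that tries every action, no such bound is needed (Theorem 3.2).

*(ii)* For every $\beta\in(\gamma,1)$ and $0\le s\le s^*$, the critical value included, there is a problem in which a stable exploration makes the value estimate at a fixed state unbounded (Theorem 4.1). For $s^*<s\le1$, the iterates converge at every state but can be unbounded in the weighted norm.

The closest earlier result is [1], whose counterpart in finite dimension is the theorem of [14] on weighted-norm contractions. Both first bound the iterates in norm (see also [7]). By *(ii)*, that approach cannot reach the range $s^*<s\le1$. The failure in [4] is caused by transience, whereas our examples satisfy the Robbins–Monro condition. The divergence in [3] concerns finite average-reward problems. Other recent guarantees for infinite state spaces assume bounded rewards, together with either a simulator [10] or a compact state space [15].

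We borrow several ideas. Stopping an average just after a rare large sample underlies the $L\log L$ theorems for $S_n/n$ [6, 11]. The bias caused by maximizing over noisy estimates was identified in [13]. Bounding a maximum by a sum of $q$-th powers is standard for recursions on trees [2].

Section 2 describes the model, Section 3 gives the convergence results, and Section 4 shows that they are sharp. Section 5 gives examples. The proofs of the theorems are in the appendices.

## 2 MODEL DESCRIPTION

### 2.1 MDPs

The state space $\mathcal X$ is countable, the action set is $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$, and $0<\gamma<1$. At the pair $z=(x,a)$, the next state is $y$ with probability $p(y\,|\,z)$, and the reward is $r(x,a,y)$. We write $P_zf=\sum_yp(y\,|\,z)f(y)$. For a weight $W:\mathcal X\to[1,\infty)$, put
$$\xi(x,y)=\frac{W(y)}{W(x)},\qquad \|Q\|_W=\sup_{x,a}\frac{|Q(x,a)|}{W(x)}.$$

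**Assumption 2.1.** *There are $C<\infty$ and $\beta<1$ such that, for all $x,a$,*
$$|r(x,a,y)|\le CW(x)\ \text{ whenever }p(y\,|\,x,a)>0,\qquad \gamma\sum_yp(y\,|\,x,a)\,\xi(x,y)\le\beta .$$

The Bellman operator is then a $\beta$-contraction for $\|\cdot\|_W$. It has a unique fixed point $Q^*$ of finite norm, which satisfies
$$Q^*(z)=P_z\big(r(z,\cdot)+\gamma J^*\big),\qquad J^*(y)=\max_bQ^*(y,b).$$
Since $W\ge1$, necessarily $\beta\ge\gamma$.

**Assumption 2.2 (order $s\ge0$).** *For the same weight,*
$$K:=\sup_{x,a}\sum_yp(y\,|\,x,a)\,\xi(x,y)\log^s\big(e+\xi(x,y)\big)<\infty .$$

Order $0$ follows from Assumption 2.1. Under the hypotheses of [1], both assumptions hold for every $s$, with $W(x)=\max\{|x|,M\}^b$, where $b$ is the degree of the reward and $M$ is large.

### 2.2 Online Q-learning

An exploration strategy starts at a fixed state and chooses $A_n$ from the history, possibly at random. Let $Z_n=(X_n,A_n)$, and let $\mathcal F_n$ be the history up to and including $A_n$. Given $\mathcal F_n$, the state $X_{n+1}$ has law $p(\cdot\,|\,Z_n)$.

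Starting from a deterministic $\widehat Q_0$ with $\|\widehat Q_0\|_W<\infty$, the algorithm of [1] is
$$\widehat Q_{n+1}(z)=(1-\alpha_n(z))\widehat Q_n(z)+\alpha_n(z)\big(r(Z_n,X_{n+1})+\gamma\widehat J_n(X_{n+1})\big),\tag{1}$$
where
$$\widehat J_n(y)=\max_b\widehat Q_n(y,b),\qquad \alpha_n(z)=\frac{\mathbb 1(Z_n=z)}{n+1}.$$
The exploration is *stable* if
$$\sum_n\alpha_n(z)=\infty\quad\text{for all }z\quad\text{a.s.}\tag{RM}$$
We say that Q-learning *converges* if $\widehat Q_n(z)\to Q^*(z)$ for all $z$ a.s. We also write $\xi_k=\xi(X_{k-1},X_k)$.

## 3 CONVERGENCE GUARANTEES WITHOUT BOUNDED JUMPS

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that Assumption 2.2 holds with some $s>s^*$. Then Q-learning converges under every stable exploration.*

The proof, in Appendix B, bounds the running maximum of each table entry in $L^q$, uniformly over entries. Maximizing over actions costs a factor $m^{1/q}$, so we need $m\beta^q<1$. Controlling the large jumps requires $s>1-1/q$. A suitable $q>1$ exists exactly when $s>s^*$.

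In two situations the whole table stays bounded in norm.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, together with one of the following:*

*(a) Assumption 2.2 holds with some $s>1$, and the exploration is stable.*

*(b) The exploration is a stationary policy $\pi$ with $\pi(a\,|\,x)>0$ for all $(x,a)$, whose state chain is irreducible and positive recurrent.*

*Then $\sup_n\|\widehat Q_n\|_W<\infty$ a.s., and Q-learning converges.*

Part (b) needs no moment beyond Assumption 2.1, and it does not require $W$ to be integrable under the stationary law. The proof is in Appendix C.

## 4 THE LIMITS OF STABLE EXPLORATION

### 4.1 Where the exponent comes from

This subsection is informal. A transition with $\xi\approx gn$ at time $n$ can raise one table entry to about $gW$. Between times $2^k$ and $2^{k+1}$, Assumption 2.2 allows this with probability about $1/(gk^s)$. Each $k$ needs its own pair, because a single pair has a fixed integrable jump law.

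With $m$ actions, $k$ pairs fit within about $\log_mk$ steps of a given state. An error at one of them reaches that state reduced by the factor $\beta^{\log_mk}=k^{-\theta}$. A visible error therefore needs $g\approx k^\theta$. Such errors recur when $\sum_kk^{-\theta-s}=\infty$, that is, when $s\le1-\theta$.

### 4.2 Counterexamples and characterization

**Theorem 4.1.** *Let $0<\gamma<\beta<1$, $m\ge2$ and $0\le s\le1$. There are an MDP satisfying Assumptions 2.1 and 2.2 with these parameters, and a stable exploration, such that*
$$\sup_n\|\widehat Q_n\|_W=\infty\quad\text{a.s.}$$
*If $s\le s^*$, they can be chosen so that, at a fixed state $o$,*
$$\limsup_n\widehat J_n(o)=+\infty\quad\text{a.s.}$$
*In these examples $r(x,a,y)=\widehat Q_0(x,a)=W(x)$, and every policy that gives all actions positive probability is irreducible.*

The proof is in Appendix D. The three theorems together give our characterization.

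**Corollary 4.1.** *Fix $0<\gamma<\beta<1$, $m\ge2$ and $s\ge0$. Consider all MDPs satisfying Assumptions 2.1 and 2.2 with these parameters, all initializations of finite norm, and all stable explorations.*

1. *Q-learning converges in every such instance if and only if $s>s^*$.*
2. *The iterates are a.s. bounded in $\|\cdot\|_W$ in every such instance if and only if $s>1$.*

**Remark 4.1.** Label the states of a counterexample by distinct integers $x\ge W(x)$. Its reward then grows at most linearly, so it satisfies every hypothesis of Theorem 3.1 of [1] except bounded jumps. Its initialization is not optimistic, since $\widehat Q_0\le Q^*$. Its exploration depends on the history, and Theorem 3.2(b) shows that no positive recurrent policy trying every action could replace it.

## 5 EXAMPLES

With two actions, $s^*=0$ for $\beta\le1/2$, $s^*\approx0.26$ for $\beta=0.6$, and $s^*\approx0.85$ for $\beta=0.9$. Since $s^*<1$, an $L\log L$ bound always suffices. Here are two applications outside the scope of [1].

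**Example 1: unbounded arrivals.** Let $\mathcal X\subset\mathbb R^d$ and $|r(x,a,y)|\le C\max\{|x|,1\}^b$ with $b>0$. Suppose that the jump size $\Delta=|X_1-x|$ satisfies
$$\sup_{x,a}\mathbb E\big[\Delta^b\log(e+\Delta)\big]<\infty .$$
For $W(x)=(M+|x|)^b$ with $M\ge1$, we have $\xi\le(1+\Delta/M)^b$. Uniform integrability gives $\limsup_{M\to\infty}\sup_{x,a}\mathbb E\xi\le1$. Thus Assumption 2.1 holds for large $M$, and Assumption 2.2 holds with $s=1$. Q-learning converges under every stable exploration, for every $\gamma<1$.

**Example 2: controlled branching.** Under action $a$, a population of size $x$ becomes $1+\eta_1+\dots+\eta_x$. The $\eta_i$ are i.i.d. nonnegative integers whose law depends on $a$. Suppose that rewards are $O(1+x)$ and that, for each action, $\gamma\,\mathbb E\eta_1<1$ and $\mathbb E[\eta_1\log(e+\eta_1)]<\infty$.

For $W(x)=M+x$, the factor $\xi$ is a convex combination of $1+1/M$ and the $\eta_i$. For large $M$, Jensen's inequality gives both assumptions with $s=1$, so Theorem 3.1 applies.

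## 6 CONCLUSION

For the step size $1/(n+1)$, the drift condition of dynamic programming suffices under a positive recurrent policy that tries every action. Under arbitrary stable exploration it does not suffice, and the missing logarithmic moment is determined by the number of actions and the contraction modulus.

Our threshold is a worst case over a class of MDPs, and it may be lower for subclasses such as lattice queueing models. We also leave open the boundary case $\beta=\gamma$ of the lower bound, and the threshold on scales finer than powers of the logarithm.

## A PRELIMINARY LEMMAS

We use three standard facts from [8, Chapter 2].

* Adapted events occur finitely often a.s. on the set where their conditional probabilities are summable.
* A square-integrable martingale converges a.s. on the set where its conditional variances are summable.
* For $q>1$ and a martingale $M$ started at $0$, with increments $\Delta_i=M_{i+1}-M_i$, the inequalities of Doob, Burkholder and Rosenthal give
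$$\mathbb E\max_{i\le n}|M_i|^q\le c_q\Big(\sum_{i<n}\mathbb E|\Delta_i|^q+\mathbb 1(q>2)\,\mathbb E\Big(\sum_{i<n}\mathbb E[\Delta_i^2\,|\,\mathcal F_i]\Big)^{q/2}\Big).\tag{2}$$

We also use the elementary bound
$$\sum_{k\ge1}\min\{t/k,1\}^2\le\int_0^\infty\min\{t/u,1\}^2\,du=2t\qquad(t\ge0).\tag{3}$$

**Lemma A.1.** *Let $\alpha_n\in[0,1]$ and $u_{n+1}=(1-\alpha_n)u_n+\alpha_n(b_n+\zeta_n)$ for $n\ge N$. Put $M_n=\sum_{N\le i<n}\alpha_i\zeta_i$.*

*(a) We have $u_n\le\max\{u_N,b_N,\dots,b_{n-1}\}+2\max_{N\le i\le n}|M_i|$.*

*(b) If $\sum\alpha_n=\infty$ and $M_n$ converges, then $\liminf b_n\le\liminf u_n\le\limsup u_n\le\limsup b_n$.*

*Proof.* The sequence $v_n=u_n-M_n$ satisfies $v_{n+1}=(1-\alpha_n)v_n+\alpha_n(b_n-M_n)$. Hence $v_n$ is a convex combination of $u_N$ and the numbers $b_i-M_i$ for $N\le i<n$. This gives (a). If $\sum\alpha_n=\infty$, the weight of any fixed term tends to zero, which gives (b). □

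The next lemma reduces convergence to a moment bound on
$$G(x)=\sup_n\max_a\frac{|\widehat Q_n(x,a)|}{W(x)} .$$
Below, $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

**Lemma A.2.** *Suppose Assumption 2.1 and* (RM). *Let $q\ge1$ satisfy $m\beta^q<1$, and let $\Omega_0$ be an event with $\sup_x\|G(x)\mathbb 1_{\Omega_0}\|_q<\infty$. Then $\widehat Q_n(z)\to Q^*(z)$ for all $z$, a.s. on $\Omega_0$.*

*Proof.* Fix $z=(x,a)$ and define
$$f_n(y)=r(z,y)+\gamma\widehat J_n(y),\qquad \bar f_n=f_n\,\mathbb 1(|f_n|\le n+1).$$
On the support of $p(\cdot\,|\,z)$, every $|f_n|$ is at most $F=CW(x)+WG$. Since $\mathbb E[\mathbb 1_{\Omega_0}P_zF]<\infty$, we have $P_zF<\infty$ a.s. on $\Omega_0$. There, (3) gives
$$\sum_n\Big(P_z\mathbb 1(|f_n|>n+1)+\frac{P_z\bar f_n^{\,2}}{(n+1)^2}\Big)\le2P_zF<\infty .$$
Consequently, a.s. on $\Omega_0$:

* only finitely many $n$ have both $Z_n=z$ and $f_n(X_{n+1})\ne\bar f_n(X_{n+1})$;
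* the martingale $\sum_n\alpha_n(z)\big(\bar f_n(X_{n+1})-P_z\bar f_n\big)$ converges;
* $P_z\bar f_n-P_zf_n\to0$, by dominated convergence.

Apply Lemma A.1(b) to (1), with $b_n=P_z\bar f_n$. By the Bellman equation,
$$\limsup_n|\widehat Q_n(z)-Q^*(z)|\le\gamma\limsup_nP_z|\widehat J_n-J^*| .$$
Let $D(x)=\max_a\limsup_n|\widehat Q_n(x,a)-Q^*(x,a)|/W(x)$, so that $D\le G+\|Q^*\|_W$. The reverse Fatou lemma yields, a.s. on $\Omega_0$,
$$D(x)\le\max_a\ \gamma\sum_yp(y\,|\,x,a)\,\xi(x,y)\,D(y).$$
Put $d=\sup_x\|D(x)\mathbb 1_{\Omega_0}\|_q<\infty$. By Minkowski's inequality, each of the $m$ terms in the maximum, multiplied by $\mathbb 1_{\Omega_0}$, has $L^q$ norm at most $\beta d$. Therefore $d^q\le m\beta^qd^q$, and $d=0$. □

## B PROOF OF THEOREM 3.1

Assumption 2.2 is monotone in $s$, so we may assume $s^*<s<1$. Choose $q$ with
$$1-s<1/q<\min\{1,\theta\}.$$
Then $q>1$, $m\beta^q<1$ and $(1-s)(q-1)<s$. Choose $\rho>1-s$ with $\rho(q-1)<s$, and set $t_k=k\log^\rho(e+k)$.

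By Markov's inequality,
$$\mathbb P(\xi_k>t_k)\le\frac{K}{k\log^{\rho+s}(e+k)} .$$
This is summable, so
$$\xi_k\le t_k\quad\text{for all large }k\quad\text{a.s.}\tag{4}$$

**Claim B.1.** *For $1<u\le q$,*
$$\varepsilon_N(u):=\sup_{x,a}\sum_yp(y\,|\,x,a)\sum_{k>N}\frac{\xi(x,y)^u}{k^u}\,\mathbb 1\big(\xi(x,y)\le t_k\big)\longrightarrow0\quad\text{as }N\to\infty .$$

*Proof.* Write $\xi=\xi(x,y)$ and $L=\log(e+\xi)\ge1$. If $\xi\le t_k$, then $k\ge\xi/L^\rho$. This is clear when $k\ge\xi$, and otherwise it follows from $\log(e+k)\le L$. The inner sum is therefore at most
$$\frac u{u-1}\,\xi^u\max\{N,\xi/L^\rho\}^{1-u}.$$
Apart from the factor $u/(u-1)$, this is at most $\xi N^{-(u-1)/2}$ when $\xi\le\sqrt N$. When $\xi>\sqrt N$, it is at most
$$\xi L^{\rho(u-1)}\le\xi L^s\,\log^{\rho(q-1)-s}(e+\sqrt N).$$
Sum over $y$ and use Assumption 2.2. Both contributions vanish uniformly, because $\rho(q-1)<s$. □

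**The truncated iteration.** Fix integers $N,B\ge1$. Set $\widetilde Q_N=\widehat Q_N$ if $\max_{i\le N}\|\widehat Q_i\|_W\le B$, and $\widetilde Q_N=0$ otherwise. For $n\ge N$, update $\widetilde Q_n$ by (1) along the same trajectory, but multiply the term $\gamma\max_b\widetilde Q_n(X_{n+1},b)$ by $\mathbb 1(\xi_{n+1}\le t_{n+1})$. Define
$$G_n(x)=\max_{N\le i\le n}\max_a\frac{|\widetilde Q_i(x,a)|}{W(x)},\qquad g_n=\sup_x\|G_n(x)\|_q .$$
Each $g_n$ is finite, since the truncation gives a deterministic bound on $\|\widetilde Q_n\|_W$.

**Claim B.2.** *For all sufficiently large $N$ and every $B$, we have $\sup_ng_n<\infty$.*

*Proof.* Fix $z=(x,a)$ and put
$$H_i(y)=\xi(x,y)\,\mathbb 1\big(\xi(x,y)\le t_{i+1}\big)\,G_i(y).$$
The function $H_i$ is $\mathcal F_i$-measurable, and
$$\frac{|\widetilde Q_{i+1}(z)|}{W(x)}\le(1-\alpha_i(z))\frac{|\widetilde Q_i(z)|}{W(x)}+\alpha_i(z)\big(C+\gamma H_i(X_{i+1})\big).$$
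Let $M_n=\sum_{N\le i<n}\Delta_i$, with the martingale increments
$$\Delta_i=\alpha_i(z)\big(H_i(X_{i+1})-P_zH_i\big).$$
Apply Lemma A.1(a) to the corresponding recursion with equality. Since $G_i\le G_n$ for $i\le n$, we obtain
$$\max_{N\le i\le n}\frac{|\widetilde Q_i(z)|}{W(x)}\le B+C+\gamma\sum_yp(y\,|\,z)\,\xi(x,y)\,G_n(y)+2\max_{N\le i\le n}|M_i| .\tag{5}$$
By Minkowski's inequality, the third term has $L^q$ norm at most $\beta g_n$.

We bound the last term by (2). First, conditioning on $\mathcal F_i$ and using $\mathbb E\,G_i(y)^q\le g_n^q$,
$$\sum_{N\le i<n}\mathbb E|\Delta_i|^q\le2^q\sum_{N\le i<n}\frac{\mathbb E\,P_zH_i^q}{(i+1)^q}\le2^q\varepsilon_N(q)\,g_n^q .$$
Second, suppose $q>2$. Then
$$\sum_{N\le i<n}\mathbb E[\Delta_i^2\,|\,\mathcal F_i]\le\sum_yc(y)\,G_n(y)^2,$$
where
$$c(y)=p(y\,|\,z)\sum_{k>N}\frac{\xi(x,y)^2}{k^2}\,\mathbb 1\big(\xi(x,y)\le t_k\big).$$
The coefficients $c(y)$ are deterministic and sum to at most $\varepsilon_N(2)$. By Minkowski's inequality, the sum of conditional variances has $L^{q/2}$ norm at most $\varepsilon_N(2)g_n^2$.

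Claim B.1 and (2) now give
$$\Big\|\max_{N\le i\le n}|M_i|\Big\|_q\le\delta_Ng_n,$$
where $\delta_N\to0$ and $\delta_N$ does not depend on $z$, $n$ or $B$.

Take $q$-th moments in (5) and bound the maximum over actions by their sum. This yields
$$g_n\le m^{1/q}\big(B+C+(\beta+2\delta_N)g_n\big).$$
For large $N$ we have $m^{1/q}(\beta+2\delta_N)<1$. Since $g_n$ is finite, it is bounded independently of $n$. □

To finish, let
$$\Omega_{N,B}=\Big\{\max_{i\le N}\|\widehat Q_i\|_W\le B,\ \ \xi_k\le t_k\text{ for all }k>N\Big\}.$$
On this event $\widetilde Q_n=\widehat Q_n$ for all $n\ge N$, so $G(x)\le B+\lim_nG_n(x)$. For large $N$, Claim B.2 and monotone convergence show that Lemma A.2 applies on $\Omega_{N,B}$.

Each $\|\widehat Q_i\|_W$ is finite, since only finitely many entries have changed by time $i$. By (4), the union of the events $\Omega_{N,B}$ over large $N$ and all $B$ therefore has probability one. □

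## C PROOF OF THEOREM 3.2

We first show that, in both cases,
$$\sum_{k\ge1}\mathbb E\min\{\xi_k/k,1\}^2<\infty .\tag{6}$$

In case (a), the function $t/\log^s(e+t)$ is eventually increasing. Considering $t\le k$ and $t>k$ separately gives a constant $c_s$ such that
$$\min\{t/k,1\}^2\le c_s\,\frac{t\log^s(e+t)}{k\log^s(e+k)}\qquad(t\ge0,\ k\ge1).$$
Assumption 2.2 with $s>1$ then gives (6).

In case (b), let $\nu$ be the stationary law and $x_0$ the initial state. Then $\mathbb P_{x_0}\le\mathbb P_\nu/\nu(x_0)$. Under $\mathbb P_\nu$, the $\xi_k$ are identically distributed with mean at most $\beta/\gamma$, so (3) gives (6). Condition (RM) also holds, because each pair is visited with positive limiting frequency (cf. [1, Proposition 4.1]).

Now set $\bar\xi_k=\xi_k\mathbb 1(\xi_k\le k)$ and
$$M_n^N(z)=\sum_{N\le i<n}\alpha_i(z)\big(\bar\xi_{i+1}-\mathbb E[\bar\xi_{i+1}\,|\,\mathcal F_i]\big).$$
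Only one pair is updated at each time. Doob's inequality and (6) therefore give
$$\mathbb E\sum_z\sup_n|M_n^N(z)|^2\le4\sum_{k>N}\frac{\mathbb E\bar\xi_k^{\,2}}{k^2}\longrightarrow0 .$$
Also $\sum_k\mathbb P(\xi_k>k)<\infty$ by (6). Hence the event
$$\Big\{\xi_k\le k\text{ for all }k>N,\quad\sup_{z,n}|M_n^N(z)|\le\tfrac{1-\beta}4\Big\}$$
has probability tending to one as $N\to\infty$.

On this event, put $B=2(C+\|\widehat Q_N\|_W)/(1-\beta)$. Suppose that $\|\widehat Q_i\|_W\le B$ for $N\le i<n$. When a pair is updated at such a time $i$, its target divided by $W(X_i)$ is at most $C+\gamma B\bar\xi_{i+1}$ in absolute value. Lemma A.1(a) gives
$$\|\widehat Q_n\|_W\le\|\widehat Q_N\|_W+C+\beta B+\tfrac{1-\beta}2B=B .$$
By induction, $\sup_n\|\widehat Q_n\|_W<\infty$ a.s.

Convergence follows from Lemma A.2, applied with a large $q$ on the events $\{\sup_n\|\widehat Q_n\|_W\le j\}$ for $j\ge1$. □

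## D PROOF OF THEOREM 4.1

### D.1 The common structure

Put $\mu=\beta/\gamma>1$ and $\delta=\min\{1,\mu-1\}$. We use two MDPs. Each has a root $o$ with $W(o)=1$, which is the initial state. For every $k\ge3$, each also has a *leaf* $v_k$ and a *prize* $y_k$, with $W(y_k)=h_kW(v_k)$ for some $h_k\ge1$.

* At $v_k$, action $0$ is a lottery. It leads to $y_k$ with probability $p_k$ (a *win*), and otherwise stays at $v_k$.
* All other actions at $v_k$, and all actions at $y_k$, lead to $o$.

We will have $p_kh_k\le\delta$, so the mean of $\xi$ in a lottery is at most $1+\delta\le\mu$. We take $r(x,a,y)=\widehat Q_0(x,a)=W(x)$. Induction in (1) shows that $\widehat Q_n(x,a)\ge W(x)$ for all $n$. Consequently, a win that arrives at $y_k$ at time $\tau$ gives
$$\widehat Q_\tau(v_k,0)\ge\frac{\gamma h_k}{\tau}\,W(v_k).\tag{7}$$
This entry does not change until that lottery is played again.

The exploration runs in rounds $i=1,2,\dots$. Each round has three phases, and each phase begins and ends at $o$:

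1. A *search* creates large entries at the leaves.
2. A *transport* carries them to the root.
3. A *repair* adds at least $1$ to $\sum_n\alpha_n(z)$ for each of the first $i$ pairs $z$ in a fixed enumeration.

In both MDPs, for every pair $z$ one can go from $o$ to $z$ and back in finite expected time. If this trip is repeated, the strong law shows that the $j$-th trip ends by time $O(j)$. The step sizes at $z$ then have infinite sum, so the repair ends a.s.

It follows that the exploration is stable, provided that every search and every transport ends a.s. The same trips show that policies giving all actions positive probability are irreducible.

### D.2 A tree

If $m\beta>1$, then $\theta<1$, and we fix $\eta\in(1,1/\theta)$. Otherwise we take $\eta=2$. For $k\ge3$, let
$$c=\sum_{j\ge3}\frac1{j\log^\eta j},\qquad d_k=\big\lceil\log_m(c\,k\log^\eta k)\big\rceil\ge1 .$$
Then $\sum_km^{-d_k}\le1$. By the converse of Kraft's inequality for countable codes [5, Section 5.2], there are words $v_k$ over $\mathcal A$, of lengths $d_k$, none of which is a prefix of another.

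The states are the prefixes of these words, together with the prizes. The root is the empty word. At a proper prefix $u$, action $a$ leads to $ua$ if $ua$ is a state, and to $o$ otherwise. Set $W(u)=\mu^{|u|}$ for every prefix, where $|u|$ is its length, and
$$p_k=\frac{\delta\,2^{-k}}{k\log k},\qquad h_k=2^kk^{1-s}\log k .$$

Every deterministic transition has $\xi\le\mu$, and $p_kh_k=\delta k^{-s}\le\delta$. Thus Assumption 2.1 holds. Since $\log(e+h_k)\le2k$, we have $p_kh_k\log^s(e+h_k)\le2^s\delta$. Thus Assumption 2.2 holds with order $s$.

*Search.* Suppose that round $i$ starts at time $n_0$. Choose $k_0\ge\max\{i,3\}$ such that $2^{k_0}\ge n_0$, and such that $d_k+1\le2^k$ for all $k\ge k_0$. For $k=k_0,k_0+1,\dots$, walk to $v_k$, play until a win or until $2^k$ failures, and return to $o$. End the search after the first win.

The probability of never winning is at most $\exp(-\sum_{k\ge k_0}2^kp_k)=0$. The visit to leaf $k$ takes at most $2^{k+1}$ steps, so it ends by time
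$$n_0+\sum_{j=k_0}^k2^{j+1}\le2^{k+2}.$$
At the winning leaf, whose index satisfies $k\ge i$, inequality (7) gives
$$\widehat Q(v_k,0)\ge\tfrac\gamma4\,k^{1-s}\log k\;W(v_k).\tag{8}$$

*Transport.* Repeatedly walk from $o$ to this $v_k$ and return by action $1$. The entry in (8) stays fixed. Each pair on the path is updated periodically, so its step sizes would have infinite sum if this continued forever. Apply Lemma A.1(b) without noise, successively from the leaf to the root. It gives
$$\liminf_n\widehat J_n(o)\ge\gamma^{d_k}\,\widehat Q(v_k,0).$$
We can therefore end the transport at a finite time at which
$$\widehat J_n(o)\ge\tfrac\gamma8\,\beta^{d_k}k^{1-s}\log k\ \ge\ \tfrac{\gamma\beta}{8}\,c^{-\theta}\,k^{1-s-\theta}\log^{1-\eta\theta}k .\tag{9}$$
Here we used $\gamma\mu=\beta=m^{-\theta}$ and $d_k\le1+\log_m(ck\log^\eta k)$.

All phases end a.s., so the exploration is stable, and the winning indices tend to infinity. For every $s\le1$, (8) gives $\sup_n\|\widehat Q_n\|_W=\infty$. If $m\beta>1$ and $s\le s^*=1-\theta$, the right side of (9) tends to infinity, because $\eta\theta<1$.

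This proves the theorem except for its second assertion when $m\beta\le1$. In that case $s^*=0$, so only $s=0$ remains.

### D.3 A star

The states are now $o$, the leaves and the prizes. Every action at $o$ leads to $v_k$ with probability $\omega_k$, where $\omega_k$ is proportional to $1/(k\log^2k)$ for $k\ge3$. Set
$$W(v_k)=1,\qquad h_k=(k!)^4,\qquad p_k=\delta/h_k .$$
Assumption 2.1 holds, and hence so does Assumption 2.2 with $s=0$.

*Search.* For $k=3,4,\dots$, leave the root repeatedly until $v_k$ is reached, returning from other leaves by action $1$. Then play at $v_k$ until a win, and return to $o$. End the search of round $i$ after the first index $\ell$ for which
$$\sum_{k=3}^\ell\omega_k\,\widehat Q(v_k,0)\ge i .\tag{10}$$

To see that the search ends, imagine continuing it forever. Let $L_k$ be the number of plays at $v_k$, and let $\sigma_k$ be the number of other steps spent on index $k$. The $L_k$ are independent geometric variables with means $1/p_k$, and $\mathbb E\sigma_k=2/\omega_k$. By Markov's inequality and the Borel–Cantelli lemma, a.s. $L_k\le k^2/p_k$ and $\sigma_k\le k^4$ for all large $k$. Moreover,
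$$\sum_{j<k}\frac{j^2}{p_j}\le\frac{2k^2}{p_{k-1}}=\frac2{k^2p_k}.$$
For all large $k$, the win at $v_k$ therefore occurs by time $L_k+1/(kp_k)$. By (7),
$$\omega_k\,\widehat Q(v_k,0)\ge\gamma\delta\,Y_k,\qquad Y_k:=\frac{\omega_k}{p_kL_k+1/k}.$$

The $Y_k$ are independent and uniformly bounded, since $Y_k\le k\omega_k$. The variable $p_kL_k$ is stochastically smaller than $p_k$ plus a standard exponential variable, and $p_k\le1/k$. Hence
$$\mathbb EY_k\ge\omega_k\int_0^1\frac{e^{-t}}{t+2/k}\,dt\ge\frac{\omega_k}{e}\log(1+k/2).$$
These means have infinite sum. Thus $\sum_kY_k=\infty$ a.s., and (10) is eventually satisfied.

*Transport.* Use action $0$ at the root and action $1$ at the leaves. The entries in (10) stay fixed. The target of each update at $(o,0)$ is at least
$$\gamma\sum_{k=3}^\ell\widehat Q(v_k,0)\,\mathbb 1(X_{n+1}=v_k).$$
Given the history at the start of the transport, this variable is bounded, and its conditional mean is at least $\gamma i$. Its centered version, weighted by the step sizes, sums to an $L^2$-bounded martingale. The root is updated at every second step, so Lemma A.1(b) gives $\liminf_n\widehat Q_n(o,0)\ge\gamma i$. End the transport once the state is $o$ and $\widehat Q_n(o,0)\ge\gamma i/2$.

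Every round ends a.s. The exploration is therefore stable, and $\limsup_n\widehat J_n(o)=+\infty$ a.s. □
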